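# A Two-Point Criterion for Finiteness of the Grid-Functional KL Divergence: Gaussian Priors with Unimodal Spectrum in Dimension d ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference over functions needs a finite divergence between stochastic processes. The grid-functional KL divergence of Ma and Hernández-Lobato averages marginal KL divergences over a random number of random inputs. Their finiteness theorem assumes compactly supported parametric models with added white noise. We study processes that are the independent sum of an arbitrary process with bounded second moments and a nonzero Gaussian process with a radially non-increasing spectral density and optional white noise. The inputs are i.i.d. with a bounded density on a compact subset of $\mathbb R^d$, and their number is geometric. For $d\ge3$, the divergence between any two such processes is finite. For $d\ge2$ and a prior consisting of the Gaussian part alone, it is finite if and only if the expected KL divergence at two inputs is finite. This equivalence fails for $d=1$. For a noise-free RBF prior, a noisy variational process and $d\ge3$, we also find the exact leading term in the logarithm of the $n$-point divergence.

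## 1 Introduction

Functional variational inference approximates a posterior over functions directly [16]. Its natural objective, the KL divergence between processes, is often infinite [3]. Ma and Hernández-Lobato [13] replaced it by an average over finite sets of measurement points of unbounded size. Their Proposition 2 and Corollary 1 give sufficient conditions for this average to be finite. Both require white noise in the prior.

White noise keeps covariance matrices away from singularity. Without it, nearby points can make the marginal divergence arbitrarily large, and so can clusters that lie close to a line. Since the objective is an expectation, a high-probability estimate does not suffice. For a geometric number of points, the contribution of these rare configurations must also grow slowly enough to be summable.

For the processes and sampling schemes of Section 3, our contributions are the following.

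- For $d\ge3$, we remove the compact-support, parametric, eigenvalue and white-noise assumptions together. The geometric sampling scheme of [13] always gives a finite divergence.
- For Gaussian priors in our class and $d\ge2$, we give a necessary and sufficient condition, which involves only two points.
- When this condition holds, the prior is noise-free and the variational process is noisy, we determine the $n$-point divergence up to a factor $\exp(o(n^{1/d}\log n))$.
- For $d=1$, we show that the criterion holds for noisy variational processes and fails in general.

## 2 Backgrounds

Let $\mathcal T\subset\mathbb R^d$ be compact. After a translation and a dilation, $\mathcal T\subset\{|x|\le1/2\}$. Let $x_1,x_2,\dots$ be i.i.d. from a law $\rho$ on $\mathcal T$ with bounded density. Let $Z\subset\mathcal T$ be a fixed finite set, such as the training inputs. For a prior $p$ and a variational process $q$, put

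$$X=Z\cup\{x_1,\dots,x_n\},\qquad D_n=\mathbb E\,D_{KL}[q(\mathbf f^X)\,\|\,p(\mathbf f^X)].$$

For a random positive integer $N$, the **grid-functional KL divergence** is

$$\mathcal D_{grid}[q\|p]=\sum_n\mathbb P(N=n)\,D_n .$$

In [13], $\rho$ is uniform and $N$ is geometric. The set $Z$ is empty in the finiteness proof and equals the training inputs in the experiments.

Proposition 2 of [13] concerns processes $f=h+\epsilon$, where $h$ is parametric, its values and parameters have compact support, and $\epsilon$ is Gaussian white noise. Corollary 1 of [13] lets $q$ be a Gaussian process (GP), assuming that the smallest eigenvalue of its kernel matrix decays polynomially in $n$. For a continuous kernel, no such lower bound holds uniformly over point sets, because the eigenvalue tends to zero when two points merge.

## 3 Problem setting

Call a nonzero kernel **unimodal** if

$$K(x,y)=\sigma^2\,\mathbb 1\{x=y\}+\int e^{i\omega\cdot(x-y)}\,\mu(d\omega),$$

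where $\sigma\ge0$ and the finite measure $\mu$ has a density that is a non-increasing function of $|\omega|$. Examples are white noise and the RBF, Matérn and rational quadratic kernels.

**Standing assumptions.** The processes have the form

$$p:\ f=h+g,\quad g\sim GP(0,K),\qquad\qquad q:\ f=h'+g',\quad g'\sim GP(0,K').$$

The kernels $K,K'$ are unimodal, with noise levels $\sigma,\sigma'\ge0$. The processes $h,h'$ are independent of $g,g'$ and satisfy $\sup_x\mathbb E[h(x)^2+h'(x)^2]<\infty$. Their finite-dimensional laws depend measurably on the inputs. Finally, $\mathbb P(N\ge2)>0$ and $\mathbb Ee^{\varepsilon N}<\infty$ for some $\varepsilon>0$, as holds for every nondegenerate geometric law.

We say that $q$ is *noisy* if $\sigma'>0$. The class contains the models of [13, Proposition 2]. It also contains every continuous stationary GP whose spectral density is bounded below near the origin, since the excess spectral mass can be placed in $h$.

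The criterion uses the quantities

$$\Delta(u)=K(0,0)-K(0,u),\qquad \Gamma(x,y)=\mathbb E_q(f(x)-f(y))^2+\mathbb E(h(x)-h(y))^2,$$

$$J=\mathbb E\,\frac{\Gamma(x_1,x_2)}{\Delta(x_1-x_2)} .$$

## 4 Finiteness of the grid-functional KL divergence

All statements use the standing assumptions. The proofs are in Appendix A.

### 4.1 The two-point criterion

**Proposition 1 (Two-point criterion).** *Let $d\ge2$.*

*(a) If $Z=\emptyset$ and $J<\infty$, then $D_n\le\exp(Cn^{1/d}\log n)$ for some $C$ and all $n\ge2$. Hence $\mathcal D_{grid}[q\|p]<\infty$.*

*(b) The same conclusions hold for every finite $Z$ if $\Gamma(x,y)\le G(|x-y|)$ for some $G\ge0$ with $\int_{|u|\le1}G(|u|)\Delta(u)^{-1}du<\infty$.*

*(c) If $Z=\emptyset$ and $p=GP(0,K)$, then*

$$\mathcal D_{grid}[q\|p]<\infty\iff D_2<\infty\iff J<\infty .$$

The proof constructs a function of small norm that equals one at a given measurement point and vanishes at the others. We use a polynomial to annihilate the distant points. One linear factor per point would have degree about $n$ and give only $\exp(O(n\log n))$, which no geometric law can sum. We instead split the points into a few sets on which interpolation is stable. This reduces the degree to about $(d!\,n)^{1/d}$, apart from a remainder with very light tails. Nearby points are annihilated two at a time by hyperplanes, so that only the nearest neighbour can cause a non-integrable singularity.

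**Corollary 1 (Explicit cases).** *Let $Z$ be any finite set.*

*(i) If $d\ge3$, or if $\sigma>0$, then $\mathcal D_{grid}[q\|p]<\infty$.*

*(ii) If $d=2$ and $\Gamma(x,y)\le C|x-y|^\alpha$ for some $\alpha>0$, then $\mathcal D_{grid}[q\|p]<\infty$.*

*(iii) In every dimension, if $p=GP(0,K)$ and $q$ is noisy, then $\mathcal D_{grid}[q\|p]<\infty$ if and only if*

$$\int_{|u|\le1}\frac{du}{\Delta(u)}<\infty. \tag{1}$$

*If (1) fails, then $D_n=\infty$ for all $n\ge2$.*

The case $\sigma>0$ is elementary and already contains [13, Proposition 2]. The substance lies in the case $\sigma=0$. For example, the stochastic process generators of [13] are noisy. If their second moments are bounded, their divergence from a noise-free RBF prior is finite exactly when $d\ge3$.

**Remark (random walks).** For $\sigma=0$, condition (1) is the Chung–Fuchs criterion [5] for transience of the random walk whose step law is the normalized spectral measure.

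### 4.2 Growth with the number of points

Define

$$m_n=\lceil(d!\,n)^{1/d}\rceil,\qquad \Psi(m)=\int\min(1,|\omega|/m)^{2m}\,\mu(d\omega).$$

**Proposition 2 (Growth rate).** *Let $d\ge2$, let $p=GP(0,K)$ with $\sigma=0$, and let $q$ be noisy. Assume (1), which is automatic for $d\ge3$. Then, for every finite $Z$,*

$$\log(1+D_n)=\log\frac1{\Psi(m_n)}+o(n^{1/d}\log n).$$

*In particular, for an RBF kernel of any lengthscale and $d\ge3$,*

$$\log D_n\sim\frac{(d!)^{1/d}}{d}\,n^{1/d}\log n .$$

Thus the order of the exponent in Proposition 1 is optimal for $d\ge3$.

### 4.3 One-dimensional inputs

**Proposition 3 (The case $d=1$).** *(a) If $d=1$ and (1) holds, then $D_n=O(n^6)$ for every finite $Z$.*

*(b) Let $Z=\emptyset$ and let $\rho$ be uniform on $[-1/2,1/2]$. Let $p$ be an RBF process and $q$ a Matérn process of smoothness $3/4$, both centred and noise-free. Then $J$ and $D_2$ are finite, but $D_3=\infty$.*

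## 5 Related works

**Divergences in function space.** Sun et al. [16] introduced objectives based on random measurement sets. Burt et al. [3] proved that the full KL divergence between a locally Lipschitz parametric model and a nondegenerate GP is infinite, and noted that averaged objectives may be finite. The closest earlier result is the sufficient condition of [13]. Later methods obtain finite objectives through weight-space priors [15], a Wasserstein distance [18], or Minh's regularized KL divergence between Gaussian measures [6]. Our results concern the unregularized marginals and allow non-Gaussian $q$.

**Conditioning of kernel matrices.** Classical eigenvalue bounds depend on the separation $s$ of the points [17, Chapter 12]. For the RBF kernel they bound the inverse by $\exp(C/s^2)$, which is not integrable under random sampling. Karvonen [9] finds the order of the Gaussian trace term for Sobolev kernels at quasi-uniform points. Flat limits and the ill-conditioning of the RBF kernel are studied in [1, 10]. Friedland and Yomdin [7] bound Lagrange polynomials at $n$ arbitrary nodes in degree at least $n-1$.

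**Borrowed techniques.** Lemma 1 is the standard duality with band-limited interpolation; see [11, 12]. Covering nodes by hyperplanes goes back to Chung and Yao [4]. Li [12] used it to bound singular values, together with a separate treatment of near and far nodes. The counting in Lemma 4 is in the spirit of sample compression and the sampling lemma of [8]. The lower bound in Proposition 2 uses the familiar Taylor argument for small eigenvalues. To our knowledge, the moment bounds of Lemmas 5 and 6 and the resulting criterion are new.

## 6 Conclusion

For Gaussian priors with unimodal kernels and $d\ge2$, two i.i.d. measurement points decide whether the grid-functional KL divergence with a geometric grid size is finite. For $d\ge3$ it is finite for all processes in our class. Our necessary conditions concern Gaussian priors and i.i.d. points, so they do not exclude sampling schemes that keep points apart. We have not found an exact criterion for noise-free $q$ in dimension one.

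# Appendix

## A Proof of theoretical results

The constants $C,c>0$ may depend on $p,q,\rho,Z,d$, but not on $n$ or the sampled points. The points of $X$ are almost surely distinct, and their distances are at most one. By data processing, $D_n$ is non-decreasing, so upper bounds are needed only for large $n$. The standard properties of KL divergence that we use are in [14]. Write $L_n=n^{1/d}\log n$.

### A.1 Preliminary lemmas

Let $V(x|Y)$ be the conditional variance of $g(x)$ given $g$ on a finite set $Y$. Except in Lemma 3, this subsection assumes $\sigma=0$. After rescaling $f$, we may take $\mu$ to be a probability measure. Then

$$V(x|Y)=\inf_a\int\Big|e^{i\omega\cdot x}-\sum_{y\in Y}a_ye^{i\omega\cdot y}\Big|^2\mu(d\omega).$$

The layer-cake formula gives $\mu=\int\mu_R\,\pi(dR)$, where $\mu_R$ is uniform on the centred ball $B_R$ and $\pi$ is a probability measure. For bounded non-decreasing functions $F_j\ge0$,

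$$\int\prod_jF_j(R)\,d\pi\ \ge\ \int\prod_jF_j(|\omega|)\,d\mu\ \ge\ \prod_j\int F_j(|\omega|)\,d\mu . \tag{2}$$

The first step uses $|\omega|\le R$ on $B_R$. The second is Chebyshev's association inequality.

Put $\gamma(t)=\int\min(1,t|\omega|)^2d\mu$. This function is non-decreasing, and for $\lambda,t\in(0,1]$,

$$\gamma(\lambda t)\ge\lambda^2\gamma(t),\qquad\gamma(t)\ge ct^2,\qquad\Delta(u)\asymp\gamma(|u|). \tag{3}$$

For the last relation, consider the $\mu_R$-averages of $1-\cos(\omega\cdot u)$ and of $\min(1,|u||\omega|)^2$. Each is a positive continuous function of $R|u|>0$, of quadratic order at zero and with limit one at infinity. They are therefore comparable, and we integrate over $R$.

For integers $m'\ge m\ge1$,

$$\Psi(m')\ge(c/m')^{2(m'-m)}\,\Psi(m). \tag{4}$$

Indeed, $\min(1,t/m')$ is at least $(m/m')\min(1,t/m)$ and at least $\min(1,t)/m'$. Use the first bound on $2m$ factors and the second on the rest. Then apply (2) and $(m/m')^m\ge e^{-(m'-m)}$. In particular, $\log(1/\Psi(m_n))=O(L_n)$.

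**Lemma 1 (Test functions).** *Let $u$ be bounded and continuous, with distributional Fourier transform supported in $B_{R/2}$. If $u(x)=1$ and $u=0$ on $Y$, then for all coefficients $a_y$,*

$$\int\Big|e^{i\omega\cdot x}-\sum_ya_ye^{i\omega\cdot y}\Big|^2d\mu_R\ \ge\ 2^{-d}\|u\|_\infty^{-2}.$$

**Proof.** Let $\phi(t)=\int e^{i\omega\cdot(t-x)}d\mu_{R/2}$. The function $u\phi$ lies in $L^2$ and has spectrum in $B_R$. Thus $u\phi(t)=\int_{B_R}e^{i\omega\cdot t}\psi(\omega)\,d\omega$, and Plancherel's theorem gives $\int|\psi|^2\le\|u\|_\infty^2/|B_{R/2}|$. Apply Cauchy–Schwarz to $1=u\phi(x)-\sum_ya_y\,u\phi(y)$. □

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 2 (A polynomial and hyperplanes).** *Let $x\in\mathcal T$ and $m\ge1$, and let $P$ have degree at most $m$, with $P(x)=1$. Suppose that $Y$ is covered by the zero set of $P$ and $k\ge0$ hyperplanes at distances $\delta_1,\dots,\delta_k>0$ from $x$. Then, with $C_1=C_1(d)$,*

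$$\frac1{V(x|Y)}\le\frac{C_1^m\|P\|^2}{\Psi(m)}\,(8k)^{2k}\prod_{j=1}^k\frac1{\gamma(\delta_j)} .$$

We call $C_1^m\|P\|^2/\Psi(m)$ the *cost* of $(P,m)$.

**Proof.** Fix $R$. Put $\lambda=\min(1,R/(4\sqrt d\,m))$ and

$$u_0(t)=P(t)\prod_{l=1}^d\Big(\frac{\sin\lambda(t_l-x_l)}{\lambda(t_l-x_l)}\Big)^m .$$

Its spectrum lies in $B_{R/4}$. Expanding $P$ in powers of $t-x$ multiplies its coefficient norm by at most $2^m$. Therefore

$$\|u_0\|_\infty\le2^m\|P\|\lambda^{-m}\le(8\sqrt d)^m\|P\|\min(1,R/m)^{-m}.$$

Write the $j$th hyperplane as $\{e_j\cdot(t-x)=\delta_j\}$ with $|e_j|=1$. Put $b_j=\min(R/(4k),1/\delta_j)$ and

$$u_j(t)=\frac{\sin\big(b_j(\delta_j-e_j\cdot(t-x))\big)}{\sin(b_j\delta_j)},\qquad\text{so that}\qquad\|u_j\|_\infty\le\frac{8k}{\min(1,R\delta_j)}. \tag{5}$$

Lemma 1 applies to $u_0u_1\cdots u_k$. Integrate its conclusion against $\pi$ and use (2). □

**Lemma 3 (Reduction to quadratic forms).** *Let $\sigma\ge0$. Let $v=f-h$, with $f\sim q$ independent of $h$, and write $K_X$ for the kernel matrix. Then, for $n\ge2$,*

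$$D_n\le\tfrac12\,\mathbb E[v_X^\top K_X^{-1}v_X]+Cn^2\log n. \tag{6}$$

*If $h=0$, then for every point set $X$ and every vector $a\ne0$,*

$$D_{KL}[q(\mathbf f^X)\|p(\mathbf f^X)]\ge\frac{\mathbb E_q(a\cdot\mathbf f^X)^2}{4\,a^\top K_Xa}-\frac12 . \tag{7}$$

**Proof.** Unimodal kernel matrices at distinct points are invertible, either because of the noise or by Lemma 2. Condition on independent draws of $h,h'$. Joint convexity and the Gaussian KL formula bound the marginal divergence by

$$\tfrac12\big(\mathbb E_v[v_X^\top K_X^{-1}v_X]+\log\det K_X-\log\det K'_X\big).$$

Hadamard's inequality gives $\log\det K_X\le Cn$. If $\sigma'>0$, then $-\log\det K'_X\le Cn$.

Otherwise, let $V'$ denote conditional variance for $K'$. Lemma 2, with $P=1$ and one hyperplane per point, gives

$$-\log V'(x|X\setminus x)\le Cn\log n+2\sum_{y\ne x}\log\frac1{|x-y|}.$$

Each logarithm in the sum has bounded expectation. The determinant is a product of sequential conditional variances, so $\det K'_X\ge\prod_xV'(x|X\setminus x)$. This proves (6).

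For (7), apply the Donsker–Varadhan inequality $D_{KL}\ge\mathbb E_qF-\log\mathbb E_pe^F$ to $F=(a\cdot\mathbf f^X)^2/(4a^\top K_Xa)$. Here $\mathbb E_pe^F=\sqrt2$. □

Note that $\mathbb Ev(x)^2\le C$ and $\mathbb E(v(x)-v(y))^2\le2\Gamma(x,y)$. If $\sigma>0$, then $K_X\succeq\sigma^2I$, so (6) gives $D_n=O(n^2\log n)$ in every dimension. **In all remaining upper bounds we assume $\sigma=0$.**

### A.2 Proof of Proposition 1

We need three more lemmas. The first uses the Remez inequality of Brudnyi and Ganzburg [2]: if $E\subset[-1,1]^d$ has positive measure and $\deg P\le m$, then

$$\sup_{[-1,1]^d}|P|\le(4d\,2^d/|E|)^m\sup_E|P|.$$

We also use $\|P\|\le C^m\sup_{[-1,1]^d}|P|$ for $m\ge1$. To see this, expand $P$ in tensor Chebyshev polynomials. There are at most $(m+1)^d$ terms, each with norm at most $3^m$ and coefficient at most $2^d\sup|P|$.

Fix a large constant $C_0$, and let $k\ge1$ and $\eta\in(0,1)$. Say that $y$ is *$(k,\eta)$-separated* from a set $S$ if some polynomial $Q_y$ satisfies

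$$\deg Q_y\le m_k,\qquad Q_y(y)=1,\qquad Q_y|_S=0,\qquad\|Q_y\|\le(C_0/\eta)^{m_k}.$$

By compactness, this is a closed condition on the points. Call $S$ *$(k,\eta)$-stable* if every $y\in S$ is $(k,\eta)$-separated from $S\setminus y$.

**Lemma 4 (Large stable subsets).** *Let $0<\theta\le1/2$. With probability at least $1-3^k\eta^{\theta^2k}$, a sample of $k$ points from $\rho$ has a $(k,\eta)$-stable subset of size at least $(1-\theta)^2k$.*

**Proof.** Fix a set $S$ with $|S|\le k$. Since $\binom{m_k+d}{d}>k$, some polynomial $P$ of degree at most $m_k$ vanishes on $S$ and has $\sup_{[-1,1]^d}|P|=1$. By the Remez inequality, $\rho\{|P|\le(c\eta)^{m_k}\}\le\eta$ for small $c$. Outside this set, $P/P(y)$ separates $y$ from $S$ if $C_0$ is large. So a fresh point fails to be separated from $S$ with probability at most $\eta$.

Put $t=\lceil(1-\theta)k\rceil$, so that $k-t+1>\theta k$. Consider disjoint index sets $I,F$ with $|I|=t-1$ and $|F|>\theta(k-t+1)$. Conditionally on $x_I$, the probability that no point of $x_F$ is separated from $x_I$ is at most $\eta^{\theta^2k}$. There are at most $3^k$ such pairs. Thus, with the stated probability, every $I$ of size $t-1$ has at least a fraction $1-\theta$ of the other points separated from it.

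On this event, count pairs $(I,j)$ with $j\notin I$ according to the set $I\cup\{j\}$. Some $t$-element set has at least $(1-\theta)t$ members that are separated from all its other members. These members form a stable set. □

For the rest of A.2, let $d\ge2$ and $r=n^{-44}$. A point is *near* $x$ if its distance from $x$ is less than $r$, and *far* otherwise.

**Lemma 5 (Far points).** *There is a measurable function $W\ge1$ of a sample of $n$ points from $\rho$ such that*

$$(\mathbb EW^2)^{1/2}\le\Psi(m_n)^{-1}e^{o(L_n)}$$

*and the following holds. For every $x\in\mathcal T$, some pair $(P,m)$ of cost at most $W$ has $P(x)=1$ and $P=0$ at all points of the sample and of $Z$ that are far from $x$.*

**Proof.** *Splitting the sample.* Fix $\theta\in(0,1/2]$ and a constant $\alpha$ to be chosen. Put $\eta_0=9^{-1/\theta^2}$ and $\eta=n^{-4\alpha}$.

First remove an $(n,\eta_0)$-stable subset of size at least $(1-\theta)^2n$, if there is one. By Lemma 4, this first step fails with probability at most $3^{-n}$. Then repeat the following step while possible: if $k\ge1$ points remain, remove a $(k,\eta)$-stable subset of size at least $k/4$. Make all choices according to a fixed order on index sets.

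Let $\nu$ be the number of points left. If $\nu=k\ge1$, some $k$-subset of the sample violates the conclusion of Lemma 4 with parameter $1/2$. A union bound gives

$$\mathbb P(\nu=k)\le n^k3^k\eta^{k/4}=(3n^{1-\alpha})^k. \tag{8}$$

Let $m^*$ be the sum of $m_k+1$ over the repeated steps. Each step multiplies $k$ by at most $3/4$. Hence $m^*\le Cn^{1/d}$ always, and $m^*\le C(\theta n)^{1/d}$ if the first step succeeds.

*The polynomial.* For $y$ far from $x$, let $l_y(t)=(t-x)\cdot(y-x)/|y-x|^2$. Then $l_y(x)=0$, $l_y(y)=1$ and $\|l_y\|\le C/r$. For each removed set $S$, take the factor

$$1-\sum_{y\in S,\ y\text{ far}}Q_y\,l_y .$$

It equals one at $x$ and vanishes at the far points of $S$. For each far point that is left over or lies in $Z$, take the factor $1-l_y$. The product $P$ of all these factors has degree at most

$$m=m_n+1+m^*+\nu+|Z|\le Cn.$$

The factor from the first step has norm at most $n^Ce^{C_\theta m_n}$. A factor from a repeated step has norm at most $n^{C_\alpha(m_k+1)}$. A linear factor has norm at most $n^C$. By (4), after enlarging the constants, the cost is at most

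$$W=\Psi(m_n)^{-1}\,e^{C_\theta m_n}\,n^{C_\alpha m^*}\,n^{C_2(\nu+1)}.$$

Here $C_2$ depends on neither $\alpha$ nor $\theta$, and $C_\alpha$ does not depend on $\theta$.

*Moments.* Choose $\alpha=4C_2+4$. Then (8) gives $\mathbb En^{4C_2\nu}\le2$. Also

$$\mathbb En^{4C_\alpha m^*}\le n^{C(\theta n)^{1/d}}+3^{-n}n^{Cn^{1/d}},$$

and the last term tends to zero because $d\ge2$. By Cauchy–Schwarz,

$$\log\big(\Psi(m_n)(\mathbb EW^2)^{1/2}\big)\le C\theta^{1/d}L_n+C_\theta m_n+C\log n.$$

Let $\theta$ tend to zero sufficiently slowly with $n$. □

Two weights account for the fixed points. For $x\ne y$, put $s(x,y)=\min(1,\operatorname{dist}(x,Z\setminus\{x,y\}))$. Put $H(x,y)=1$ if $x\in Z$ or $y\in Z$, and otherwise

$$H(x,y)=1+\sum_{z\in Z}|x-z|^{-7/4}\big(\sin\angle(y-x,z-x)\big)^{-1/2}.$$

When $Z=\emptyset$, both weights equal one.

Below, $x,y$ denote two labelled members of $X$, either fixed or random, and $\mathbb E_{xy}$ is expectation conditional on their positions. Define

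$$U(x,y)=\frac{\Delta(x-y)}{V(x|X\setminus x)}\,\mathbb 1\{y\text{ is a nearest neighbour of }x\text{ in }X\}.$$

**Lemma 6 (Near points).** *There are numbers $1\le\Lambda_n\le\Psi(m_n)^{-1}e^{o(L_n)}$ such that, for large $n$,*

$$\big(\mathbb E_{xy}U(x,y)^{12/11}\big)^{11/12}\le\Lambda_nH(x,y), \tag{9}$$

$$\mathbb E_{xy}V(x|X\setminus\{x,y\})^{-1/2}\le\Lambda_n/s(x,y). \tag{10}$$

**Proof.** Take $n$ so large that a ball of radius $r$ contains at most one point of $Z$.

*A pointwise bound.* Suppose that $y$ is a nearest neighbour of $x$. Put $y_1=y$, and list the other points near $x$ as $y_2,\dots,y_k$, with $r_j=|y_j-x|$ non-decreasing. For even $j$, let $\varphi_j$ be the angle between $y_{j-1}-x$ and $y_j-x$.

We can cover $y_{j-1},y_j$ by two hyperplanes at distances $r_{j-1},r_j$ from $x$. Alternatively, since $d\ge2$, we can use one hyperplane that contains the line through them and is as far from $x$ as that line. This distance is

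$$\frac{r_{j-1}r_j\sin\varphi_j}{|y_j-y_{j-1}|}\ge\tfrac12r_{j-1}\sin\varphi_j .$$

By (3), the better choice contributes to the product in Lemma 2 at most

$$\frac{C}{\gamma(r_{j-1})\max(r_j,\sin\varphi_j)^2}\le\frac{C}{\gamma(r_{j-1})\,r_j^{3/2}(\sin\varphi_j)^{1/2}} .$$

If $k$ is odd, give $y_k$ its own hyperplane. For odd $j\ge3$, use $1/\gamma(r_j)\le Cr_j^{-2}$ and $r_{j-1}^{-3/2}r_j^{-2}\le(r_{j-1}r_j)^{-7/4}$. Since $\Delta(x-y)\asymp\gamma(r_1)$, Lemmas 2 and 5 give

$$U(x,y)\le(Cn)^{2k}\,W\prod_{j=2}^kr_j^{-7/4}\prod_{j\text{ even}}(\sin\varphi_j)^{-1/2}. \tag{11}$$

Here $W$ is evaluated on the random points other than $x,y_1,\dots,y_k$, padded with fresh independent points to size $n$.

*Integration.* Raise (11) to the power $12/11$ and sum over the possible ordered lists of labels $y_2,\dots,y_k$. A list contains at most one fixed point, and none if $x$ or $y$ is fixed. At most $(i+2)n^i$ lists have $i$ random labels.

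For a given list, $W$ is independent of the listed points. Drop all constraints except $r_j<r$ for $j\ge2$. Uniformly over directions $e$,

$$\int_{|t|<r}|t|^{-21/11}(\sin\angle(t,e))^{-6/11}dt\le Cr^{1/11}=Cn^{-4}.$$

Integrate each angular factor over a random listed member of its pair. The only possible pair without one is $(y,y_2)$ with $y_2\in Z$. The factors that remain from a fixed point are therefore bounded by $H(x,y)^{12/11}$. As $k\le i+2$,

$$\mathbb E_{xy}U^{12/11}\le H^{12/11}\,\mathbb EW^{12/11}\sum_{i\ge0}(i+2)\,n^i\,(Cn)^{24(i+2)/11}(Cn^{-4})^i .$$

Since $1+24/11<4$, the sum is at most $n^C$ for large $n$. This proves (9) with $\Lambda_n=n^C(\mathbb EW^2)^{1/2}$.

For (10), give each near point of $X\setminus\{x,y\}$ its own hyperplane. Lemma 2 yields

$$V(x|X\setminus\{x,y\})^{-1/2}\le W^{1/2}\prod_{y'\text{ near}}\frac{Cn}{|y'-x|}.$$

Sum over the sets of near labels as before. Each random near point integrates to at most $Cnr$, and a fixed one contributes at most $Cn/s(x,y)$. The series $\sum_i(Cn^2r)^i$ is bounded, which proves (10). □

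**Proof of Proposition 1(a) and (b).** Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space of $K$. Let $\ell_x$ be the function of least norm that equals one at $x$ and zero on $X\setminus x$. We use the standard facts

$$\|\ell_x\|_K^2=\frac1{V(x|X\setminus x)},\qquad|F(x)-F(y)|\le\|F\|_K\sqrt{2\Delta(x-y)}. \tag{12}$$

Moreover, $\sum_xv(x)\ell_x$ is the least-norm interpolant of $v$, and its squared norm is $v_X^\top K_X^{-1}v_X$.

Let $x,y$ be a closest pair in $X$. The interpolant equals

$$(v(x)-v(y))\,\ell_x+v(y)(\ell_x+\ell_y)+\sum_{x'\ne x,y}v(x')\,\ell_{x'}.$$

Hence

$$\mathbb E_v[v_X^\top K_X^{-1}v_X]\le Cn\Big(\Gamma(x,y)\|\ell_x\|_K^2+\|\ell_x+\ell_y\|_K^2+\sum_{x'\ne x,y}\|\ell_{x'}\|_K^2\Big). \tag{13}$$

We bound the three terms by summing over $O(n^2)$ pairs of labels. For any two labels and $0<\beta\le1/12$, we will use

$$\mathbb E\big[H(x,y)\,s(x,y)^{-\beta}\,|x-y|^{\beta-2}\big]\le C_\beta . \tag{14}$$

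If both points are random, integrate $y$ in polar coordinates about $x$, and then use $7/4+\beta<2\le d$. If exactly one is fixed, then $H=1$, and the singularities are integrable and lie at distinct points. If both are fixed, there are only finitely many cases.

*First term.* For a closest pair, this term equals $U(x,y)\Gamma(x,y)/\Delta(x-y)$. By (9), each pair of labels contributes at most $\Lambda_n\mathbb E[H\Gamma/\Delta]$. In case (a), the last expectation equals $J$. In case (b), it is finite by the same integration in polar coordinates. The total is at most $Cn^2\Lambda_n$.

*Second term.* Write $\Delta=\Delta(x-y)$. Let $w_x$ be the least-norm function that equals one at $x$ and zero on $X\setminus\{x,y\}$, and define $w_y$ likewise. The function $w_x+(1-w_x(y))\ell_y$ agrees with $\ell_x+\ell_y$ on $X$. By (12),

$$|1-w_x(y)|\le\sqrt{2\Delta}\,\|w_x\|_K,\qquad 1\le\sqrt{2\Delta}\,\|\ell_y\|_K.$$

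Thus $\|\ell_x+\ell_y\|_K^2\le8U(y,x)\|w_x\|_K^2$. Combine this with its symmetric version and the triangle inequality to obtain

$$\|\ell_x+\ell_y\|_K^2\le8\big(U(x,y)+U(y,x)\big)\min\big(\|w_x\|_K^2,\|w_y\|_K^2,1/\Delta\big).$$

By symmetry, it suffices to bound $U(x,y)\|w_x\|_K^\beta\Delta^{\beta/2-1}$. Since $12\beta\le1$, Jensen's inequality and (10) give

$$(\mathbb E_{xy}\|w_x\|_K^{12\beta})^{1/12}\le(\Lambda_n/s(x,y))^\beta.$$

Hölder's inequality, (9) and (3) now bound the conditional expectation by $C\Lambda_n^{1+\beta}Hs^{-\beta}|x-y|^{\beta-2}$. By (14), the total is at most $C_\beta n^2\Lambda_n^{1+\beta}$.

*Third term.* For labels $x',y'$, put $t=|x'-y'|$. Let $A_{x'y'}$ be the event that some pair in $X\setminus x'$ has distance at most $t$. The third term is at most

$$\sum_{x'\ne y'}\frac{U(x',y')}{\Delta(x'-y')}\,\mathbb 1_{A_{x'y'}} .$$

Condition on $x',y'$. The pair in $A_{x'y'}$ can arise in three ways:

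- It contains another random point. This has probability at most $Cn^2t^d$.
- It lies inside $Z$. This forces $t\ge c$.
- It is $\{y',z\}$ with $z\in Z$. This forces $s(x',y')\le2t$.

Altogether, the conditional probability of $A_{x'y'}$ is at most $Cn^2t/s(x',y')$. Hölder's inequality, (9) and (14) with exponent $1/12$ bound the total by $Cn^3\Lambda_n$.

Combining the three terms with (13) and (6) gives $D_n\le C_\beta n^4\Lambda_n^{1+\beta}$ for large $n$. Since $\log\Lambda_n=O(L_n)$ and $\beta$ is arbitrarily small,

$$\log(1+D_n)\le\log\frac1{\Psi(m_n)}+o(L_n)=O(L_n). \tag{15}$$

As $L_n=o(n)$, the exponential moment of $N$ gives $\mathcal D_{grid}<\infty$. □

**Proof of Proposition 1(c).** Part (a) shows that $J<\infty$ implies $\mathcal D_{grid}<\infty$. Monotonicity gives $\mathcal D_{grid}\ge\mathbb P(N\ge2)D_2$. Finally, (7) with $a=(1,-1)$ gives

$$D_2\ge J/8-1/2. \tag{16}$$

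These three implications prove the equivalence. By data processing, (16) also holds for any $Z$. □

### A.3 Proof of Proposition 2

The function $\Gamma$ is bounded. So (1) gives the hypothesis of Proposition 1(b) with constant $G$, and (15) is the required upper bound.

For the lower bound, take $n$ large and put $m=m_n-d$. The polynomials of degree less than $m$ have dimension

$$\binom{m_n-1}{d}\le\frac{(m_n-1)^d}{d!}<n.$$

Hence some unit vector $a\in\mathbb R^n$ satisfies $\sum_ja_jP(x_j)=0$ for all of them. Taylor's theorem and $|x_j|\le1/2$ give

$$\Big|\sum_ja_je^{i\omega\cdot x_j}\Big|\le\sqrt n\,\min\Big(1,\frac{(|\omega|/2)^m}{m!}\Big)\le\sqrt n\,(e/2)^m\min(1,|\omega|/m)^m .$$

Extend $a$ by zero on $Z$. By (4),

$$a^\top K_Xa\le n(e/2)^{2m}\Psi(m)\le\Psi(m_n)e^{O(m_n)}.$$

Since $q$ is noisy, $\mathbb E_q(a\cdot\mathbf f^X)^2\ge\sigma'^2$. Now (7) gives the matching lower bound.

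For the RBF kernel, $\mu$ is Gaussian. Therefore

$$\Psi(m)\le m^{-2m}\int|\omega|^{2m}d\mu\le(C/m)^m,\qquad\Psi(m)\ge m^{-m}\mu\{|\omega|\ge\sqrt m\}\ge(c/m)^m.$$

Thus $\log(1/\Psi(m_n))\sim m_n\log m_n\sim d^{-1}(d!)^{1/d}L_n$. □

### A.4 Proof of Proposition 3

**Proof of (a).** By (1) and (3), $\int_0^1dt/\gamma(t)<\infty$. Since $t/\gamma(t)\le\int_0^td\tau/\gamma(\tau)$, we have $\gamma(t)\ge c_1t$ on $(0,1]$.

Fix a label $x$. Let $r_1\le r_2$ be its distances to its two nearest neighbours, and put $R_0=2\pi|X|/r_2$. For $R\ge R_0$, annihilate the nearest neighbour by (5) with $k=1$. Annihilate every other point $y\ne x$ by

$$t\mapsto\cos\frac{\pi(t-x)}{2(y-x)}.$$

These cosines are bounded by one, and their frequencies sum to at most $R/4$. Lemma 1 and (2) give, for every $0<\tau\le r_1$,

$$V(x|X\setminus x)\ge c\int_{|\omega|\ge R_0}\min(1,r_1|\omega|)^2d\mu\ge c\,(\gamma(\tau)-R_0^2\tau^2).$$

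Choose $\tau=\min(r_1,c_1/(2R_0^2))$. Then $V(x|X\setminus x)\ge c\gamma(\tau)$.

Union bounds give $\mathbb P(r_1\le t)\le Cnt$ and $\mathbb P(r_2\le t)\le Cn^2t^2$. These hold also in the presence of $Z$, because a short interval contains at most one fixed point. Hence

$$\mathbb P(\tau\le t)\le\mathbb P(r_1\le t)+\mathbb P(r_2\le Cn\sqrt t)\le Cn^4t.$$

Since $1/\gamma$ is non-increasing, $\mathbb E[1/\gamma(\tau)]\le Cn^4\int_0^1dt/\gamma(t)$. Summing over $x$ gives $\mathbb E\operatorname{tr}K_X^{-1}\le Cn^5$. Finally, $\mathbb E_v[v_X^\top K_X^{-1}v_X]\le Cn\operatorname{tr}K_X^{-1}$, and (6) completes the proof. □

**Proof of (b).** The spectral density of $q$ is comparable to $(1+\omega^2)^{-5/4}$. Hence $\Gamma(x,y)\asymp|x-y|^{3/2}$, while $\Delta(u)\asymp u^2$. So $J<\infty$. For two points,

$$v_X^\top K_X^{-1}v_X=\frac{(v(x_1)+v(x_2))^2}{2(K(0,0)+K(x_1,x_2))}+\frac{(v(x_1)-v(x_2))^2}{2\Delta(x_1-x_2)}.$$

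Since $K>0$, (6) gives $D_2<\infty$.

For small $t$, consider the event that $x_2-x_1$ and $x_3-x_2$ both lie in $[t,2t]$. It has probability at least $ct^2$. On this event, let $a$ be a unit vector that annihilates affine functions at the three points. Taylor's theorem and $\int\omega^4d\mu<\infty$ give $a^\top K_Xa\le Ct^4$. Restricting the spectrum of $q$ to $[1/t,2/t]$ gives

$$a^\top K'_Xa\ge ct^{3/2}\int_1^2\Big|\sum_ja_je^{iu(x_j-x_1)/t}\Big|^2du\ge ct^{3/2}.$$

The last step holds because distinct exponentials are linearly independent, and both $a$ and the rescaled gaps range over compact sets. By (7), $D_3\ge ct^2(ct^{-5/2}-1/2)$ for all small $t$. Letting $t\to0$ gives $D_3=\infty$. □

### A.5 Proof of Corollary 1

The case $\sigma>0$ was settled after Lemma 3, and in that case (1) holds because $\Delta(u)\ge\sigma^2$ for $u\ne0$. Let $\sigma=0$. By (3), $1/\Delta(u)\le C|u|^{-2}$ for $0<|u|\le1$. Proposition 1(b) then gives (i) with constant $G$, and (ii) with $G(t)=Ct^\alpha$.

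In (iii), sufficiency follows from Proposition 1(b) with constant $G$ when $d\ge2$, and from Proposition 3(a) when $d=1$.

Suppose that (1) fails. By (3), its integral diverges on every neighbourhood of the origin. The density of $x_1-x_2$ is the autocorrelation of a nonzero $L^2$ function, so it is continuous and positive at the origin. Since $\Gamma(x,y)\ge2\sigma'^2$ for $x\ne y$, we obtain $J=\infty$. By (16) and monotonicity, $D_n=\infty$ for all $n\ge2$. □
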